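# Domain Invariance and Diversity under Arbitrary Feature Dependence: A Sharp Fine-Grained Risk Bound and a Treewidth Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain-invariant representation learning and domain augmentation are the two standard approaches to domain generalization. Wang et al. (2026a) connect them through a fine-grained risk bound, which measures distribution shift separately on three feature subspaces. We show that this bound fails when the dependence between the subspaces changes, and we determine what can be proved from subspace marginals. Suppose that the classifier's score is additive over $m$ blocks of features, and that its risk is $\varepsilon$ when the blocks of source samples are recombined. We prove that its target risk is at most $(m\varepsilon)^{1/m}$ plus an invariance term, a diversity term and a labeling term. The dependence between blocks is arbitrary in every domain. Without labeling shift this is the exact worst case, and no other augmentation improves it. We then treat nonlinear heads with overlapping interactions and obtain a dichotomy. If the interaction graph has treewidth less than $r$, invariance of all $r$-feature marginals gives a polynomial bound. Otherwise, for every augmentation, the source risk can be zero, the augmented risk arbitrarily small and the target risk arbitrarily close to one. We also find the optimal exponent for every acyclic interaction pattern, and for additive heads at every order of invariance.

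**Keywords:** Domain generalization, Learning theory, Domain invariance, Domain augmentation, Treewidth

## 1. Introduction

A classifier is often deployed on data whose distribution differs from that of its training data. Domain generalization asks for guarantees on such an unseen target domain when only source domains are available. One family of methods aligns feature distributions across the sources. A second family augments the sources to make them more diverse.

The standard risk bounds for this problem use a divergence between joint distributions on the whole latent space (Albuquerque et al., 2019; Sicilia et al., 2023). They do not say which features should be aligned and which should be diversified. Wang et al. (2026a) therefore split the latent space into domain-invariant, spurious invariant and domain-variant subspaces. Their main theorem bounds the target risk by the source risk plus discrepancies between the marginals on these subspaces.

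Marginals, however, do not record how subspaces depend on one another. We show that a change in this dependence alone can raise the risk of a linear classifier from zero to almost one, so their inequality does not hold as stated. This leaves two questions. What is the best bound that marginals do support? For which classifiers does any such bound exist?

The key quantity turns out to be the risk on an augmented domain, obtained by recombining parts of different source samples. Our contributions are as follows.

- We prove a fine-grained bound that assumes no independence in any domain (Theorem 1). It allows noisy labels and nonlinear heads with overlapping interactions.
- For disjoint subspaces, we show that the bound is the exact worst case in the augmented risk, the invariance term and the diversity term together, over all augmentations (Theorem 2).
- We prove that invariance of $r$-feature marginals supports a bound if and only if the head has treewidth less than $r$. Invariance of the head's own interaction sets supports a bound if and only if these sets are acyclic. We determine the optimal exponents for acyclic and additive heads (Theorems 3 and 4).
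- We give finite-sample and multi-class versions (Theorems 5 and 6).

Section 2 reviews earlier work, and Section 3 sets up the problem and examines the existing bounds. Section 4 contains the main results, Section 5 extends them, and Section 6 concludes. All proofs are in the appendices.

## 2. Related Work

### 2.1 Domain-Invariant Representation Learning

Invariance has been imposed on feature distributions (Ganin et al., 2016) and on optimal predictors (Arjovsky et al., 2019). Chen et al. (2021) bound the number of domains that feature matching needs in a Gaussian model. We take invariance of certain marginals as given and ask what it implies without a generative model.

### 2.2 Domain Augmentation

MixStyle (Zhou et al., 2024) mixes feature statistics of different samples. Gao et al. (2023) analyze augmentations that randomize spurious features in a linear model. The augmentation we use is the classical junction-tree distribution of graphical models (Lauritzen, 1996). Our lower bounds cover every augmentation that is chosen from the sources independently of the hypothesis.

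### 2.3 Generalization Theory

Albuquerque et al. (2019) and Sicilia et al. (2023) extend the adaptation theory of Ben-David et al. (2010) to unseen targets. Yeom et al. (2026) separate shift in the class prior from shift in the features. Dwork et al. (2025) and Wang et al. (2026b) study randomly drawn domains. These results do not bound the risk on an arbitrary target from the marginals of feature subsets.

Apart from Wang et al. (2026a), the closest work is Dong and Ma (2023). They show that additive regression models extrapolate under squared loss when feature marginals are preserved and the source is well conditioned. Simchowitz et al. (2023) also study additive regression under shift. We treat classification losses and place no condition on the source.

Our proofs adapt ideas from several other fields.

- Quantile bounds for sums with given marginals go back to Makarov (1982) and Rüschendorf (1982). Embrechts and Puccetti (2010) consider overlapping marginals.
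- Acyclicity and treewidth govern when locally consistent data have a global extension (Vorob'ev, 1962; Beeri et al., 1983; Atserias et al., 2007). Our question is different, because our marginals always come from a joint distribution.
- Our impossibility proof combines the flow constraints of Tseitin (1968), the multiplication of shared secrets (Maurer, 2006), and the use of secure computation to build locally checkable proofs (Ishai et al., 2007).
- We use cyclic averaging in the manner of Katona (1972). Splitting a distribution into nearly uniform pieces before choosing a tree decomposition follows Marx (2013).

## 3. Preliminaries

### 3.1 Notations and Setup

The latent representation is $z=(z_1,\dots,z_k)$, where each feature is a scalar or a vector. For $K\subseteq[k]$ we write $z_K=(z_j)_{j\in K}$. A *context* $w$ consists of the label $y$ and any further variables on which we choose to condition. The main choices are $w=y$ and $w=(\gamma,y)$, where $\gamma$ is the domain-invariant feature. All spaces are standard Borel and all functions are measurable.

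A domain is a law $D$ of $(w,z)$. Its context marginal is $D^W$, and we fix a version of its conditional law $D(\cdot\mid w)$. The conditional law of $z_K$ is $D^K(\cdot\mid w)$. The sources form a finite set $S$ and the targets form a set $T$. For arbitrary probability weights $\pi_s$, the *pooled source* is
$$P=\sum_{s\in S}\pi_sD_s .$$
A hypothesis $h$ has loss $\ell_h(w,z)\in[0,1]$ and risk $\varepsilon_D(h)=\mathbb E_D\,\ell_h$. Thus $\varepsilon_P(h)$ is the weighted source risk. Total variation distance, denoted $\mathrm{TV}$, takes values in $[0,1]$.

### 3.2 Existing Risk Bounds for Domain Generalization

Wang et al. (2026a) write $z=(\gamma,\phi,\xi)$. A coordinate belongs to $\gamma$ if its marginal is the same in all domains. It belongs to $\phi$ if its marginal is the same in all sources but differs in some target. The remaining coordinates form $\xi$. Assuming $y=f_d(\gamma)$ in domain $d$, their Theorem 2 asserts
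$$\varepsilon_{D_t}(h)\le\varepsilon_P(h)+\mathcal L\Big(\tfrac13\min_{D\in U}d^\Xi_{\hat{\mathcal H}}(D_t^\Xi,D)+\tfrac13\max_{s,s'}d^\Xi_{\hat{\mathcal H}}(D_s^\Xi,D_{s'}^\Xi)+\tfrac B3\sup_{\hat h\in\hat{\mathcal H}}\int\hat h(\phi)\,d\phi+\Delta_f\Big).\tag{1}$$
Here $\mathcal L$ is a constant of the loss, and $\hat{\mathcal H}$ consists of rescaled hypotheses with values in $[0,1]$. The discrepancy $d^\Xi_{\hat{\mathcal H}}$ is at most the $L^1$ distance between densities of $\xi$, and the reference set $U$ contains the source marginals. The constant $B$ is the uniform distance between the source and target densities of $\phi$. The term $\Delta_f$ vanishes when the labeling functions agree.

**Proposition 1.** *For every integer $N\ge2$ and $\eta\in(0,1)$, there are two sources and a target with densities on $[-N,N]^3$, a common labeling function of $\gamma$, and a linear classifier $h$ with the following property. Under the absolute loss, the right side of (1) is at most $\eta$, while $\varepsilon_{D_t}(h)=1-1/N$.*

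Appendix A gives the construction. The step that fails in the proof of (1) is Eq. (44) of that paper, where a difference of joint densities is replaced by differences of marginal densities.

**Remark.** The construction also works with $\eta=0$. Then the laws of $(y,\gamma,\phi)$ and of $(y,\gamma,\xi)$ are the same in all domains, and the source risk is zero. Hence no function of the source risk and of discrepancies between these marginals can repair (1). The first term has to change.

## 4. Main Results

We first define the tri-space decomposition for groups of features, together with the augmentation that matches it. We then state the risk bound and determine when a bound of this kind can exist.

### 4.1 Tri-Space Representation with Feature Interactions

Let $\mathcal M$ be a family of nonempty subsets of $[k]$ whose union is $[k]$. We call its members *interaction sets*. The *interaction graph* $G$ joins two features when they lie in a common interaction set.

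**Assumption 1.** *The loss has the form*
$$\ell_h(w,z)=g_w\Big(\sum_{e\in\mathcal M}F_e(w,z_e)\Big),$$
*where the $F_e$ are arbitrary real functions and each $g_w:\mathbb R\to[0,1]$ is monotone.*

**Remark.** A fully connected layer followed by a monotone activation satisfies this with singleton interaction sets, under the 0–1, absolute or squared loss. We call any head with singleton interaction sets *additive*. A network that applies nonlinear maps to patches and averages the results satisfies the assumption with the patches as interaction sets. Labels need not be deterministic.

**Definition 1 (Tree Decomposition).** *A tree decomposition $\mathcal T$ is a sequence of bags $B_1,\dots,B_m\subseteq[k]$ with two properties. Every interaction set lies in a bag. For each $i\ge2$, the overlap $B_i'=B_i\cap(B_1\cup\dots\cup B_{i-1})$ lies in an earlier bag, which we fix and call the parent of $B_i$.*

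The treewidth $\mathrm{tw}(G)$ is the least possible value of $\max_i|B_i|-1$. The family $\mathcal M$ is *acyclic* if its maximal sets can be ordered to form a tree decomposition.

**Definition 2 (Tri-Space Decomposition).** *A bag $B$ is domain-invariant if $D_d^B(\cdot\mid w)$ is the same for all $d\in S\cup T$. It is spurious invariant if this conditional law is the same for all sources but differs in some target. Otherwise it is domain-variant. We denote the three collections of bags by $\Gamma$, $\Phi$ and $\Xi$.*

This follows Wang et al. (2026a), except that we classify groups of features and condition on the context.

**Definition 3 (Recombined Domain).** *The law $P^{\mathcal T}$ is sampled as follows. Draw $(w,z_{B_1})$ from $P$. For $i=2,\dots,m$, draw $z_{B_i\setminus B_i'}$ from its conditional law under $P$ given $(w,z_{B_i'})$.*

If the bags are disjoint and $w=y$, recombination takes each block from an independent source sample of the same class. It uses no target data.

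### 4.2 Fine-Grained Target Domain Risk Bound

For a target $t$ and a bag $B$, let $d(B)=\mathbb E_{w\sim P^W}\mathrm{TV}\big(P^B(\cdot\mid w),D_t^B(\cdot\mid w)\big)$.

**Definition 4.** *The invariance factor, diversity factor and labeling factor are*
$$R_\Xi=\sum_{B_i\in\Xi}d(B_i),\qquad R_\Phi=\sum_{B_i\in\Phi}d(B_i),\qquad R_W=\mathrm{TV}(P^W,D_t^W).$$

**Theorem 1.** *Under Assumption 1, for every tree decomposition $\mathcal T$ with $m$ bags and every target $t$,*
$$\varepsilon_{D_t}(h)\le m\,\varepsilon_{P^{\mathcal T}}(h)^{1/m}+R_\Xi+R_\Phi+R_W.\tag{2}$$
*If the bags are disjoint, then*
$$\varepsilon_{D_t}(h)\le\big(m\,\varepsilon_{P^{\mathcal T}}(h)\big)^{1/m}+R_\Xi+R_\Phi+R_W.\tag{3}$$

Appendix B contains the proof.

The first term depends only on the sources, and it pays for every possible change in the dependence between bags. The factor $R_\Xi$ takes the place of the two $\Xi$-terms in (1). It is the distance from the target to the source mixture on the domain-variant bags. The factor $R_\Phi$ measures the shift that the sources do not reveal. Unlike the corresponding term of (1), it stays finite on unbounded latent spaces.

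**Corollary 1 (Tri-Space Bound).** *Suppose that $\gamma$ has the same law in all domains and that $y=f_d(\gamma)\in\{0,1\}$. Let the loss be monotone, for each label, in a score $F_1(\gamma,\phi)+F_2(\gamma,\xi)$. Let $P^{\mathcal T}$ draw $\phi$ and $\xi$ independently given $(\gamma,y)$. Then*
$$\varepsilon_{D_t}(h)\le\sqrt{2\,\varepsilon_{P^{\mathcal T}}(h)}+d(\xi)+d(\phi)+\sum_s\pi_s\,\mathbb E|f_s(\gamma)-f_t(\gamma)|.$$

This is (3) with $w=(\gamma,y)$ and $m=2$, where $R_W$ is bounded by convexity of total variation. If $\phi$ and $\xi$ are already conditionally independent in the pooled source, then $\varepsilon_{P^{\mathcal T}}(h)$ is the weighted source risk. Taking instead $w=y$ and the three blocks $\gamma,\phi,\xi$ gives the first term $(3\varepsilon_{P^{\mathcal T}}(h))^{1/3}$.

**Remark.** Theorem 1 can be informative where joint divergences are not. In the example of Proposition 1 with $\eta=0$, two linear classifiers agree on the sources and disagree with probability $1-1/N$ on the target. The $\mathcal H\Delta\mathcal H$-divergence is therefore nearly maximal, and a bound built on it charges this amount to every hypothesis. In the same example $R_\Xi=R_\Phi=R_W=0$, so Corollary 1 certifies every linear classifier with small recombined risk.

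### 4.3 A Unified Analysis of Domain Augmentation and Domain Invariance

We now ask whether a different augmentation could do better than recombination.

#### 4.3.1 Optimality of Recombination

An *augmentation* is any rule that maps the source distributions to a law $A$ of $(w,z)$. It may use complete knowledge of the sources and leave their support, but it does not depend on $h$. All our lower bounds use the 0–1 loss and a common deterministic labeling function, which also labels the augmented data.

**Theorem 2.** *Consider additive heads on $m\ge2$ features, with singleton bags. Let $\varepsilon,\eta>0$ and $\rho_1,\rho_2\ge0$ satisfy $(m\varepsilon)^{1/m}+\rho_1+\rho_2\le1$. There are two equally weighted sources such that, for every law $A$, some hypothesis and target satisfy*
$$\varepsilon_A(h)\le\varepsilon,\quad R_\Xi=\rho_1,\quad R_\Phi=\rho_2,\quad R_W=0,\quad\varepsilon_{D_t}(h)\ge(m\varepsilon)^{1/m}+\rho_1+\rho_2-\eta.$$

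The proof is in Appendix C. Thus the exponent in (3), the constant inside the root, and the coefficients of $R_\Xi$ and $R_\Phi$ are simultaneously optimal.

#### 4.3.2 How Much Invariance Is Needed

Let $\mathcal I$ be a nonempty family of subsets of $[k]$. A target is *$\mathcal I$-invariant* if $(w,z_K)$ has the same law under $D_t$ and $P$ for every $K\in\mathcal I$.

**Definition 5 (Transfer Exponent).** *An exponent $\alpha\ge0$ is attainable for $(\mathcal M,\mathcal I)$ if some augmentation and some constant $C$ give $\varepsilon_{D_t}(h)\le C\,\varepsilon_A(h)^\alpha$ for all sources, all $h$ satisfying Assumption 1 and all $\mathcal I$-invariant targets. The supremum of the attainable exponents is $\alpha^*$.*

*Transfer is impossible for $(\mathcal M,\mathcal I)$ if, for every $\eta>0$, there is a source $P$ such that, for every law $A$, some such $h$ and target satisfy*
$$\varepsilon_P(h)=0,\qquad\varepsilon_A(h)\le\eta,\qquad\varepsilon_{D_t}(h)\ge1-\eta.$$

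Impossibility excludes every nontrivial bound in terms of the source and augmented risks, however slowly it decays.

A *bramble* in $G$ is a nonempty family of nonempty connected vertex sets, any two of which intersect or are joined by an edge. A set *covers* the bramble if it meets every member.

**Theorem 3.** *If $G$ has a bramble that no set in $\mathcal I$ covers, then transfer is impossible for $(\mathcal M,\mathcal I)$.*

We prove this in Appendix D. For the two most natural kinds of invariance, Theorems 1 and 3 between them cover every case.

**Theorem 4 (Dichotomy).**

1. *Let $\mathcal I$ consist of all sets of $r$ features, where $1\le r\le k$. If $\mathrm{tw}(G)\ge r$, transfer is impossible. If $\mathrm{tw}(G)<r$, then*
$$\frac1{k-r+1}\le\alpha^*\le\frac rk .$$
*Additive heads have $\alpha^*=r/k$. If the interaction sets are the windows of $r$ consecutive features, then $\alpha^*=1/(k-r+1)$.*
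2. *Let $\mathcal I=\mathcal M$. If $\mathcal M$ is not acyclic, transfer is impossible. If $\mathcal M$ is acyclic with $m$ maximal sets, then $\alpha^*=1/m$.*

Appendix E gives the proof.

For example, consider heads that pool nonlinear functions of neighboring positions. On a sequence, invariance of neighboring pairs gives a polynomial bound. An $n\times n$ grid with $n\ge2$ has treewidth $n$, so there even exact invariance of every set of $n$ positions gives no bound.

**Conclusion 1.** *In the worst case, invariance of subspace marginals and augmentation are both needed. Proposition 1 shows that such invariance does not suffice on its own. Theorem 4 identifies the order of invariance at which augmentation can make up the difference, namely $\mathrm{tw}(G)+1$.*

## 5. Theoretical Extensions

### 5.1 Target Domain Risk Bound from Finite Samples

Inserting an ordinary uniform convergence bound into (3) would give the slow rate $n^{-1/(2m)}$. Recombining the sample itself keeps the statistical error outside the root.

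**Theorem 5.** *Let $w=y\in\{0,1\}$, and use singleton bags on $k$ scalar features. Let $\hat P$ be the empirical law of $n$ independent draws from $P$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every head with a linear score satisfying Assumption 1 and every target satisfy*
$$\varepsilon_{D_t}(h)\le\big(k\,\varepsilon_{\hat P^{\mathcal T}}(h)\big)^{1/k}+R_\Xi+R_\Phi+R_W+(k+1)\sqrt{\frac{\ln((4k+2)/\delta)}{n}}.$$

### 5.2 Target Domain Risk Bound for Multi-Class Classification

**Theorem 6.** *Suppose that each of $c$ classes has a score that is a sum of functions of the interaction sets. Let $h$ predict a class of largest score, with ties broken in a fixed order. Under the 0–1 loss, every tree decomposition with $m$ bags gives*
$$\varepsilon_{D_t}(h)\le(c-1)\,m\,\varepsilon_{P^{\mathcal T}}(h)^{1/m}+R_\Xi+R_\Phi+R_W.$$

Both theorems are proved in Appendix F.

## 6. Conclusion

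Subspace marginals control the target risk once the source risk is replaced by a root of the recombined risk. For disjoint subspaces the resulting bound is exact and recombination is an optimal augmentation. For interacting features, treewidth determines the order of invariance that is required.

The results have the following limitations.

- **Constants.** For overlapping bags we do not know whether the factor $m$ in (2) is necessary. For general heads of treewidth less than $r$, Theorem 4 locates the exponent only within an interval.
- **General invariance families.** Outside the two cases of Theorem 4, we do not settle the pairs $(\mathcal M,\mathcal I)$ to which neither Theorem 1 nor Theorem 3 applies.
- **Scope.** The bounds are weak when there are many bags, as the lower bounds show they must be. Those lower bounds are worst-case constructions, and they do not cover adversarial augmentation that depends on the hypothesis. We report no experiments.

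## Appendix A. Proof of Proposition 1

Let $\sigma$ be a uniform sign, and let $a$ be independent and uniform on $\{0,\dots,N-1\}$. Put $a'=a$ in both sources and $a'=a+\sigma\bmod N$ in the target. Let $z$ be $(\sigma,a,a')$ plus independent uniform noise on $[-0.1,0.1]$ in each coordinate.

Now perturb two noise densities by a nonzero amount of at most $\eta$, keeping their support. These are the density for $z_2$ in the target and the density for $z_3$ in the second source. Since $a'$ is uniform in every domain, the decomposition of Wang et al. (2026a) is $\gamma=z_1$, $\phi=z_2$, $\xi=z_3$.

Take $y=\mathbf 1\{z_1>0\}$ and $h(z)=\mathbf 1\{z_1+2z_2-2z_3>0\}$, so that $\mathcal L=1$. The noise changes the score by at most $1/2$. The noiseless score is $\sigma$ in the sources, so the source risk is zero. In the target it is $-\sigma$ unless $a+\sigma$ wraps around, in which case it has the sign of $\sigma$. Hence the target risk is $1-1/N$.

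In (1), we have $\Delta_f=0$. The minimum over $U$ is zero because $D_t^\Xi=D_{s_1}^\Xi$. The discrepancy between the sources is at most $\eta/5$. Finally $B\le\eta/N$, and the integral is at most $2N$. The right side is therefore at most $\eta/15+2\eta/3\le\eta$. ∎

## Appendix B. Proof of Theorem 1

For each $w$ at which $g_w$ is not nondecreasing, change the signs of all $F_e(w,\cdot)$ and reflect $g_w$. We may thus assume that every $g_w$ is nondecreasing. Assign each interaction set to a bag containing it, so that the score is $F=\sum_{i=1}^mF_i(w,z_{B_i})$.

**Lemma 1 (Local Majorant).** *For every law $P$ and $\delta\in(0,1)$, there are functions $u_i(w,z_{B_i})\in[0,1]$ such that $\ell_h\le\sum_iu_i$ everywhere and*
$$\sum_{i=1}^m\mathbb E_Pu_i\le\delta^{1-m}\varepsilon_{P^{\mathcal T}}(h)+(m-1)\delta.$$

**Proof.** For $i=m,m-1,\dots,1$, define
$$H_i(w,z_{B_i})=F_i(w,z_{B_i})+\sum_{j\text{ child of }i}\varphi_j(w,z_{B_j'}).$$
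For $i\ge2$, let $\varphi_i(w,z_{B_i'})$ be the lower $(1-\delta)$-quantile of $H_i$ under the conditional law used in Definition 3. It is finite and measurable, and
$$P(H_i>\varphi_i\mid w,z_{B_i'})\le\delta\le P(H_i\ge\varphi_i\mid w,z_{B_i'}).\tag{4}$$
Each $\varphi_j$ occurs in exactly one $H_i$, so
$$F=H_1+\sum_{i\ge2}(H_i-\varphi_i).\tag{5}$$

Set $u_1=g_w(H_1)$ and $u_i=\mathbf 1\{H_i>\varphi_i\}$ for $i\ge2$. If $u_2,\dots,u_m$ all vanish, then $F\le H_1$ by (5), so $\ell_h\le u_1$. Otherwise $\sum_iu_i\ge1$. This proves the pointwise inequality. By (4), $\mathbb E_Pu_i\le\delta$ for $i\ge2$.

Equation (5) also gives $\ell_h\ge u_1\prod_{i\ge2}\mathbf 1\{H_i\ge\varphi_i\}$. Take expectations under $P^{\mathcal T}$ and integrate out the sampling steps $m,\dots,2$ in turn. By (4), each step contributes a factor of at least $\delta$. Hence $\varepsilon_{P^{\mathcal T}}(h)\ge\delta^{m-1}\mathbb E_Pu_1$. ∎

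**Lemma 2 (Cyclic Recombination).** *Let $g:\mathbb R\to[0,1]$ be nondecreasing. Let $Y$ be any random vector in $\mathbb R^m$, and let $X$ have independent coordinates. Let $\kappa_i$ be the uniform distance between the distribution functions of $X_i$ and $Y_i$. Then*
$$\mathbb E\,g\Big(\sum_iY_i\Big)\le\Big(m\,\mathbb E\,g\Big(\sum_iX_i\Big)\Big)^{1/m}+\sum_i\kappa_i .$$

**Proof.** After enlarging the probability space, write $Y_i$ as its quantile function evaluated at a uniform variable $U_i$. Let $V_i$ be the quantile function of $X_i$ evaluated at $U_i+\kappa_i\bmod1$. Then $V_i$ has the law of $X_i$, and $V_i\ge Y_i$ whenever $U_i+\kappa_i<1$. Therefore
$$\mathbb E\,g\Big(\sum_iY_i\Big)\le p+\sum_i\kappa_i,\qquad p:=\mathbb E\,g\Big(\sum_iV_i\Big).$$

Form an $m\times m$ array whose rows are independent copies of $V$. Let $r_1,\dots,r_m$ be its row sums, and let $t_1,\dots,t_m$ be the sums along its cyclic diagonals. A diagonal takes one entry from each row and each column, so each $t_l$ has the law of $\sum_iX_i$. Since $\sum_lt_l=\sum_lr_l$, we have $\max_lt_l\ge\min_lr_l$. Consequently
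$$\sum_lg(t_l)\ge\min_lg(r_l)\ge\prod_lg(r_l).$$
Taking expectations gives $m\,\mathbb E\,g(\sum_iX_i)\ge p^m$. ∎

**Proof of Theorem 1.** Let $D'$ draw $w$ from $P^W$ and then $z$ from $D_t(\cdot\mid w)$. Then $\varepsilon_{D_t}(h)\le\varepsilon_{D'}(h)+R_W$. The laws of $(w,z_{B_i})$ under $D'$ and $P$ are at total variation distance $d(B_i)$. Bags in $\Gamma$ contribute zero, so $\sum_id(B_i)=R_\Xi+R_\Phi$.

Write $\varepsilon=\varepsilon_{P^{\mathcal T}}(h)$. Lemma 1 gives
$$\varepsilon_{D'}(h)\le\sum_i\mathbb E_{D'}u_i\le\delta^{1-m}\varepsilon+(m-1)\delta+R_\Xi+R_\Phi .$$
Letting $\delta\to\varepsilon^{1/m}$ within $(0,1)$ proves (2).

For disjoint bags, fix $w$. Apply Lemma 2 to the vector $(F_i(w,z_{B_i}))_i$, with $Y$ drawn under $D_t(\cdot\mid w)$ and $X$ under $P^{\mathcal T}(\cdot\mid w)$. Each $\kappa_i$ is at most the total variation distance between the two conditional laws of $z_{B_i}$. Averaging over $w\sim P^W$ and using concavity of $x^{1/m}$ proves (3). ∎

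## Appendix C. Proof of Theorem 2

**Convention for all lower bounds.** The context is a sign $\gamma$ that determines the label $y=\mathbf 1\{\gamma=1\}$. In every source and target, $\gamma$ is uniform and independent of $z$. Given a nowhere vanishing function $F(z)=\sum_eF_e(z_e)$, the hypothesis predicts $1$ exactly when $-\gamma F(z)>0$. Its 0–1 loss is $\mathbf 1\{F(z)>0\}$, which satisfies Assumption 1. It therefore suffices to specify $F$ and the laws of $z$.

**Step 1: a vector that is rarely nonnegative after recombination.** Fix $p>0$ with $(m\varepsilon)^{1/m}-\eta\le p<(m\varepsilon)^{1/m}$. Choose $N$ so large that $p^m(1/m+m^2/N)\le\varepsilon$, and let $L=m^{2N+2}$.

Define $Y\in\mathbb Z^m$ as follows. With probability $1-p$, all coordinates equal $-L$. Otherwise draw a uniform level $l\in[N]$ and an independent uniform index $i\in[m]$, and put
$$Y_i=(m-1)m^{2l},\qquad Y_j=-m^{2l}\quad(j\ne i).$$
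In this second case $\sum_jY_j=0$.

Let $X$ have independent coordinates with the same marginals. Its sum can be nonnegative only if no coordinate equals $-L$, which has probability $p^m$. Given this event, the levels of the coordinates are distinct except with probability at most $m^2/N$. When they are distinct, the coordinate of highest level determines the sign of the sum, because $(m-1)^2m^{2l-2}<m^{2l}$. Signs are independent of levels, so that coordinate is positive with probability $1/m$. Thus $\Pr(\sum_jX_j\ge0)\le\varepsilon$.

**Step 2: the sources and the hypothesis.** Let the features lie in $[0,1)$, with addition modulo 1. In both sources they are independent and $z_2,\dots,z_m$ are uniform. The feature $z_1$ is uniform on $[0,1/2)$ in one source and on $[1/2,1)$ in the other. The pooled source is uniform.

Write $Y_j=f(U_j)$, where $f$ is the common quantile function and each $U_j$ is uniform. Set $f(0)=mL$, which changes $f$ only on a null set. For $\theta\in[0,1)^m$, let
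$$F_\theta(z)=\tfrac12+\sum_jf(z_j-\theta_j).$$
For fixed $z$ and uniform $\theta$, Step 1 gives $\Pr(F_\theta(z)>0)\le\varepsilon$. By Fubini's theorem, for every $A$ some $\theta$ has augmented risk at most $\varepsilon$.

**Step 3: the target.** Inside the event that all $Y_j=-L$, choose disjoint events of probabilities $\rho_1$ and $\rho_2$. Reset $U_1$ to $0$ on the first and $U_2$ to $0$ on the second. Let $z=U+\theta$. The first two marginals are at distance exactly $\rho_1$ and $\rho_2$ from uniform, and the others are uniform. Hence $R_\Xi=\rho_1$, $R_\Phi=\rho_2$ and $R_W=0$. The hypothesis errs on both events and whenever $\sum_jY_j=0$. Its target risk is $p+\rho_1+\rho_2$. ∎

## Appendix D. Proof of Theorem 3

We construct many targets with the same $\mathcal I$-marginals. For each we construct a hypothesis that fails on it, in such a way that the error sets are pairwise disjoint on the whole feature space. No single law $A$ can then give substantial mass to all of them.

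Let $C_1,\dots,C_q$ be the bramble. It lies in one component of $G$. Making the other features constant, we may assume that $G$ is connected. For all $a,b\in[q]$, including $a=b$, choose an interaction set $e_{ab}$ that meets both $C_a$ and $C_b$. Such a set exists by the definition of a bramble.

**Lemma 3.** *For every $\eta>0$ there are finitely supported laws $\nu_0,\nu_1$ on $\mathbb Z^q$ that coincide after deleting any one coordinate and satisfy*
$$\nu_0\Big(\sum_ax_a\ge1\Big)=0,\qquad\nu_1\Big(\sum_ax_a\ge1\Big)\ge1-\eta .$$

**Proof.** Let $\mathbf e_a$ be the unit vectors and let $N$ be large. Let $\mu$ be the law of $\sum_{a\ge2}n_a(\mathbf e_a-\mathbf e_1)$, where the $n_a$ are independent and uniform on $[N]$. Let $\lambda_a$ be uniform on $\{-\mathbf e_a,\dots,-N\mathbf e_a\}$. Define a signed measure by the convolution
$$\omega=(\delta_{\mathbf e_1}-\delta_0)*\mu*(\delta_0-\lambda_2)*\dots*(\delta_0-\lambda_q).$$
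Deleting coordinate $a$ sends the difference factor with index $a$ to zero, and hence sends $\omega$ to zero.

Expand the last $q-1$ factors. The term with no $\lambda_a$ has $\ell^1$ norm 2. A term containing some $\lambda_a$ is supported on $\{\sum_bx_b\le0\}$, and its norm is at most
$$\|(\delta_{\mathbf e_1}-\delta_{\mathbf e_a})*\mu\|_1+\|(\delta_{\mathbf e_a}-\delta_0)*\lambda_a\|_1=4/N .$$
So the positive and negative parts of $\omega$ have a common mass $Z\le1+2^q/N$. On $\{\sum_bx_b\ge1\}$, the measure $\omega$ equals the probability measure $\delta_{\mathbf e_1}*\mu$. Take $\nu_1=\omega^+/Z$ and $\nu_0=\omega^-/Z$. ∎

**Lemma 4 (Hidden Verification).** *Let $\Omega$ be finite and let $\mathcal R\subseteq\Omega^q$ be nonempty. There exist finite alphabets for the features, a check on $z_e$ for each $e\in\mathcal M$, decoders $x_a(z)\in\Omega$ depending only on $z_{e_{aa}}$, and laws $Q_x$ of $z$ for $x\in\mathcal R$, with the following properties.*

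1. *If $z$ passes all checks, then $(x_1(z),\dots,x_q(z))\in\mathcal R$.*
2. *Under $Q_x$, all checks pass and the decoders return $x$.*
3. *If $x,x'\in\mathcal R$ differ only in coordinate $a$, then $z_{[k]\setminus C_a}$ has the same law under $Q_x$ and $Q_{x'}$.*

**Proof.** Identify $\Omega$ with a subset of a finite field $\mathbb F$.

*Registers.* Assign to $e_{aa}$ the registers $x_a\in\mathbb F$ and $t_a\in\mathbb F^{\mathcal R}$. Assign to $e_{ab}$ the registers $t'_{ab},t''_{ab}\in\mathbb F^{\mathcal R}$. Consider the system
$$\begin{aligned}
&t'_{ab}=t_a,\quad t''_{ab}=t_b&&(a,b\in[q]),\\
&\textstyle\sum_{a,b}t'_{ab}(v)\,t''_{ab}(v')=0&&(v\ne v'\text{ in }\mathcal R),\\
&\textstyle\sum_b\sum_{v\in\mathcal R}t_b(v)=1,\\
&x_a=\textstyle\sum_b\sum_{v\in\mathcal R}v_a\,t_b(v)&&(a\in[q]).
\end{aligned}\tag{6}$$
Given the first line, the second and third say that $\sum_bt_b$ is the indicator vector of a single $v\in\mathcal R$. The fourth then says that $x=v$.

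Let $d_e$ be the tuple of registers assigned to $e$. Every monomial in (6) involves the registers of just one set. So (6) can be written as
$$\sum_{e\in\mathcal M}\sigma_e(d_e)=0,$$
for suitable maps $\sigma_e$ into a common finite vector space $\mathbb V$.

*Features and checks.* For each pair $j\in e$, introduce a variable $u_{ej}$ in the vector space of $d_e$ and a variable $f_{ej}\in\mathbb V$. Feature $j$ is the tuple $z_j=(u_{ej},f_{ej})_{e\ni j}$. Its alphabet consists of the tuples with $\sum_{e\ni j}f_{ej}=0$. From $z_e$ we compute $d_e=\sum_{j\in e}u_{ej}$, and the check at $e$ is
$$\sum_{j\in e}f_{ej}=\sigma_e(d_e).$$
The decoder $x_a(z)$ returns the register $x_a$ if it lies in $\Omega$, and a fixed element of $\Omega$ otherwise. Summing all the checks gives $\sum_e\sigma_e(d_e)=0$. This proves property 1.

*The laws.* We use the following fact. Suppose that each node of a connected bipartite graph is given a value in $\mathbb V$, and that the totals on the two sides agree. Then the edges can be labeled so that the labels at each node sum to its value. To see this, label the edges outside a spanning tree by zero and remove leaves one at a time.

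For $x\in\mathcal R$, draw $t_1,\dots,t_q$ uniformly subject to their sum being the indicator vector of $x$. Fill in the other registers according to (6), obtaining $d=(d_e)_e$. Then draw $z$ uniformly from the set $\mathcal Z(d)$ of configurations that have registers $d$ and pass all checks. This set is nonempty, by the fact applied to the incidence graph of features and interaction sets. This defines $Q_x$ and proves property 2.

*Hiding.* Let $x,x'$ differ only in coordinate $a$. Under both laws, the vectors $t_b$ with $b\ne a$ are independent and uniform, so couple them to be equal. The resulting register values $d,d'$ can differ only in $x_a$, $t_a$, $t'_{ab}$ and $t''_{ba}$ for $b\in[q]$. All of these are assigned to sets that meet $C_a$.

The incidence graph of $C_a$ and the interaction sets meeting $C_a$ is connected. Give each feature in it the value $0$, and give each set $e$ the value $\sigma_e(d'_e)-\sigma_e(d_e)$. These values sum to zero, because both $d$ and $d'$ solve (6). The fact provides increments for the variables $f_{ej}$ with $j\in C_a$. In addition, for each $e$ meeting $C_a$, add $d'_e-d_e$ to $u_{ej}$ for one $j\in e\cap C_a$.

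This translation is a bijection from $\mathcal Z(d)$ to $\mathcal Z(d')$ that changes only features in $C_a$. Property 3 follows. ∎

**Proof of Theorem 3.** Fix an integer $n\ge1/\eta$. Take $\nu_0,\nu_1$ from Lemma 3, and let $L\ge1$ be an integer such that both are supported in $\{-L,\dots,L\}^q$. Let $\Omega=\{-L,\dots,L\}^n$, so that an element of $\Omega^q$ is a $q\times n$ matrix $(x_{a,i})$. Let $\mathcal R$ consist of the matrices in which at most one column has positive sum, and apply Lemma 4. The alphabets can be embedded in $\mathbb R$ by letting any value outside an alphabet fail the checks that read it, with the decoders extended arbitrarily.

For $i=0,\dots,n$, let $\Lambda_i$ be the law of a matrix with independent columns, where column $i$ has law $\nu_1$ and all others have law $\nu_0$. For $i=0$, all columns have law $\nu_0$. Each $\Lambda_i$ is supported on $\mathcal R$. Define $D_i=\sum_x\Lambda_i(x)Q_x$.

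Each $K\in\mathcal I$ misses some $C_a$. By property 3, the law of $z_K$ under $Q_x$ depends only on the rows of $x$ other than row $a$. By Lemma 3, the law of those rows under $\Lambda_i$ does not depend on $i$. So every $D_i$ is $\mathcal I$-invariant with respect to the source $P=D_0$.

For $i\in[n]$, let $h_i$ be given by
$$F^{(i)}(z)=\sum_ax_{a,i}(z)-\tfrac12-qL\sum_{e\in\mathcal M}\mathbf 1\{z_e\text{ fails its check}\}.$$
This is a sum of functions of interaction sets. It is positive exactly when all checks pass and decoded column $i$ has positive sum. By property 2, $\varepsilon_P(h_i)=0$ and $\varepsilon_{D_i}(h_i)\ge1-\eta$. By property 1, the sets $\{F^{(i)}>0\}$ are pairwise disjoint. Hence, for every law $A$, some $i$ has $\varepsilon_A(h_i)\le1/n\le\eta$. ∎

## Appendix E. Proof of Theorem 4

### E.1 The Two Dichotomies

Seymour and Thomas (1993) prove that $\mathrm{tw}(G)\ge r$ if and only if $G$ has a bramble that no set of at most $r$ vertices covers. In that case Theorem 3 applies. If $\mathrm{tw}(G)<r$, then $G$ is a spanning subgraph of an $(r-1)$-tree, so it has a tree decomposition with $k-r+1$ bags of size $r$. Theorem 1 then shows that $1/(k-r+1)$ is attainable.

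Now let $\mathcal I=\mathcal M$. If $\mathcal M$ is acyclic, Theorem 1 shows that $1/m$ is attainable. Beeri et al. (1983) prove that $\mathcal M$ is acyclic if and only if $G$ has no chordless cycle of length at least four and every clique of $G$ lies in an interaction set. So if $\mathcal M$ is not acyclic, one of two cases occurs.

- Some clique lies in no interaction set. Its singletons form a bramble that no interaction set covers.
- There is a chordless cycle $v_1,\dots,v_l$ with $l\ge4$. Then $\{v_1\},\{v_2\},\{v_3,\dots,v_l\}$ is a bramble. An interaction set covering it would give a triangle among the vertices of the cycle, which is impossible.

In both cases Theorem 3 applies.

### E.2 Upper Limits on the Exponent

**Claim 1.** *If there are $m$ interaction sets $e_1,\dots,e_m$ such that no $K\in\mathcal I$ contains two of them, then $\alpha^*\le1/m$.*

Let feature $j$ consist of variables $v_{ij}\in[0,1)$, one for each $i$ with $j\in e_i$. In the source all these variables are independent and uniform. Working modulo 1, put $x_i=\sum_{j\in e_i}v_{ij}$ and
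$$F_\theta=\sum_i\mathbf 1\{x_i-\theta_i\in[0,\delta)\}-m+\tfrac12 .$$
Averaging over uniform $\theta$ shows that, for every $A$, some $\theta$ has augmented risk at most $\delta^m$.

In the target, let $x_i=\theta_i+U$ for a single uniform $U$, and draw the $v_{ij}$ uniformly subject to these sums. For each $i$, any proper subset of $(v_{ij})_{j\in e_i}$ is uniform and independent of $U$ and of the variables with other indices $i$. The whole tuple $(v_{ij})_{j\in e_i}$ is also uniform. Since each $K\in\mathcal I$ contains at most one $e_i$, the target is $\mathcal I$-invariant. Its risk is $\delta$, and letting $\delta\to0$ proves the claim.

Claim 1 applies to the maximal sets of $\mathcal M$ when $\mathcal I=\mathcal M$. It also applies to the $k-r+1$ windows of length $r$ when $\mathcal I$ consists of all $r$-sets.

**Claim 2.** *If $\mathcal I$ consists of all $r$-sets, then $\alpha^*\le r/k$.*

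Let $N>k$ be prime and let the source be uniform on $\mathbb F_N^k$. The function $F_\theta=\sum_j\mathbf 1\{z_j=\theta_j\}-k+\frac12$ is positive only at $z=\theta$. So some $\theta$ has augmented risk at most $N^{-k}$. Let the target be $z_j=\theta_j+f(j)$, where $f$ is a uniform polynomial of degree less than $r$. Any $r$ coordinates are jointly uniform, and the target risk is $N^{-r}$. Letting $N\to\infty$ proves the claim.

### E.3 Every Exponent below $r/k$ Is Attainable for Additive Heads

Consider the tree decompositions with a root bag $K$ of size $r$ and, for each $v\notin K$, a leaf bag $J_v\cup\{v\}$ with $J_v\subsetneq K$. Each has $m=k-r+1$ bags. Let $A$ be the uniform mixture of $P^{\mathcal T}$ over these finitely many decompositions. Below, $c,C>0$ depend only on $k$ and may change from line to line.

Adjoin an independent uniform variable $U$ to the context and replace the loss by $\mathbf 1\{\ell_h>U\}$. This preserves Assumption 1, invariance and all the risks. We may therefore assume that the loss is the indicator of an event $E$. Let $p=D_t(E)>0$, $L=\ln(1/p)$ and $Q=D_t(\cdot\mid E)$.

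**Step 1: a nearly uniform piece.** For $|J|\le r$, let $q_J$ be the density of the law of $(w,z_J)$ under $Q$ with respect to its law under $P$. Invariance gives $q_J\le1/p$. Also $Q(q_J<\eta)\le\eta$ for every $\eta>0$. So with $Q$-probability at least $1/2$, all the $q_J$ lie in $[2^{-k-1},1/p]$.

By the pigeonhole principle, there are integers $f(J)\in[-C,L]$ such that the event
$$\{\lfloor\ln q_J\rfloor=f(J)\text{ for all }|J|\le r\}$$
has $Q$-probability $\beta\ge c(1+L)^{-C}$. Let $\tilde Q$ be $Q$ conditioned on this event, with corresponding densities $\tilde q_J$. Then
$$\tilde q_J\le q_J/\beta,\qquad\tilde Q(\tilde q_J<\eta\,q_J)\le\eta\quad\text{for all }\eta>0.\tag{7}$$

**Step 2: choosing the decomposition.** Order the features uniformly at random, and let $K$ be the first $r$ of them. Draw $l$ uniformly from $\{0,\dots,r-1\}$, and let every $J_v$ be the set of the first $l$ features. Write $\bar f_l$ for the average of $f$ over sets of size $l$. For the feature $v$ in any fixed position after $r$,
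$$\mathbb E\big[f(J_v\cup\{v\})-f(J_v)\big]=\frac1r\sum_{l=0}^{r-1}(\bar f_{l+1}-\bar f_l)\le\frac{L+C}r .$$
Hence some decomposition $\mathcal T$ in the mixture satisfies
$$f(K)+\sum_{v\notin K}\big[f(J_v\cup\{v\})-f(J_v)\big]\le\frac krL+C.\tag{8}$$

**Step 3: change of measure.** Apply (2) with $\tilde Q$ as both source and target. Since $\tilde Q(E)=1$, this gives $\tilde Q^{\mathcal T}(E)\ge m^{-m}$. The law $\tilde Q^{\mathcal T}$ has the same bag marginals as $\tilde Q$, and
$$\frac{d\tilde Q^{\mathcal T}}{dP^{\mathcal T}}=\tilde q_K\prod_{v\notin K}\frac{\tilde q_{J_v\cup\{v\}}}{\tilde q_{J_v}} .$$
In particular, $\lfloor\ln q_J\rfloor=f(J)$ holds $\tilde Q^{\mathcal T}$-almost surely for every $J$ contained in a bag.

Use (7) with $\eta=m^{-m-1}/2$ for each denominator, and then use (8). Outside an event of $\tilde Q^{\mathcal T}$-probability at most $m^{-m}/2$, the density is at most $C\beta^{-m}p^{-k/r}$. Therefore
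$$A(E)\ge c\,P^{\mathcal T}(E)\ge c\,p^{k/r}\big(1+\ln(1/p)\big)^{-C}.$$
It follows that $p\le C_{k,\alpha}\,A(E)^\alpha$ for every $\alpha<r/k$. ∎

## Appendix F. Proofs of Theorems 5 and 6

**Proof of Theorem 5.** Let $\lambda=\ln((4k+2)/\delta)$, and let $n_y$ be the number of samples with label $y$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $N$ independent samples is uniformly within $\sqrt{\lambda/(2N)}$ of the true one, except with probability $2e^{-\lambda}$. Apply it to the labels. Conditionally on the labels, apply it also to each feature within each nonempty class. These at most $2k+1$ estimates hold together with probability at least $1-\delta$.

Let $p_y$ and $\hat p_y$ be the risks in class $y$ under $D_t$ and $\hat P^{\mathcal T}$. Put $\rho_y=\sum_j\mathrm{TV}(P^j(\cdot\mid y),D_t^j(\cdot\mid y))$. An affine map of a feature does not increase the uniform distance between distribution functions. So for $n_y>0$, Lemma 2 gives
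$$(p_y-\rho_y)_+\le(k\hat p_y)^{1/k}+k\sqrt{\lambda/(2n_y)} .$$
Moreover,
$$\varepsilon_{D_t}(h)\le R_W+R_\Xi+R_\Phi+\sum_yP^W(y)\,(p_y-\rho_y)_+ .$$
Since $(p_y-\rho_y)_+\in[0,1]$, replacing $P^W(y)$ by $n_y/n$ costs at most $\sqrt{\lambda/(2n)}$. The result follows from concavity of $x^{1/k}$ and from $\sum_y\sqrt{n_y}\le\sqrt{2n}$. ∎

**Proof of Theorem 6.** For each label $y$, list the other $c-1$ classes. Let $\ell^{(a)}$ indicate that the $a$-th of them beats $y$. This is a monotone function of a difference of two scores, so it satisfies Assumption 1. Also $\ell_h=\max_a\ell^{(a)}$, so each $\ell^{(a)}$ has recombined risk at most $\varepsilon=\varepsilon_{P^{\mathcal T}}(h)$.

Apply Lemma 1 to each $\ell^{(a)}$ to obtain functions $u_i^{(a)}$, and set $u_i=\min\{1,\sum_au_i^{(a)}\}$. Then $\ell_h\le\sum_iu_i$, each $u_i$ takes values in $[0,1]$ and depends only on $(w,z_{B_i})$, and
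$$\sum_i\mathbb E_Pu_i\le(c-1)\big(\delta^{1-m}\varepsilon+(m-1)\delta\big).$$
The proof of (2) now applies with these functions. ∎
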